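# How Long Can a Segment Be? A Cubic Law for Score Estimation between Smooth Checkpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive score estimation (Huang et al., 2024) cuts the Ornstein–Uhlenbeck process into segments so short that every sampling subproblem is log-concave. We study longer segments, assuming that the score is $L$-Lipschitz only at their endpoints. Suppose a segment overshoots the log-concavity threshold by a small relative amount $\delta$. We prove that estimating the score inside it, at a given time and point, has query complexity $\exp(\Theta(\delta^3d))$ up to polynomial factors. Thus the problem remains polynomial exactly when $\delta=O((\log d/d)^{1/3})$. The unadjusted Langevin algorithm attains the upper bound, and the lower bound holds for all randomized algorithms. Sampling tolerates longer segments. It remains quasi-polynomial up to $\delta=\exp(-C\sqrt{\log d})$, where pointwise score estimation already needs $\exp(d^{1-o(1)})$ queries. It becomes exponentially hard once the segment length is a large constant multiple of the threshold.

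## 1 Introduction

Diffusion-based Monte Carlo samples a target $p_*\propto e^{-f}$ on $\mathbb R^d$ by reversing the Ornstein–Uhlenbeck (OU) process started at $p_*$. The scores $\nabla\log p_t$ of this process must be computed from queries to $\nabla f$. Huang et al. (2024) do this one segment at a time. Given the score at time $kS$, they obtain the score at any time in $(kS,(k+1)S]$ and any point by sampling a posterior and averaging. Their sampler has quasi-polynomial complexity when the second moment is at most $M$ and the score is $L$-Lipschitz at all times. He, Lei, Shao and Zhang (2025) improved this to $((Ld+M)/\epsilon)^{O(L+1)}$. If only the initial score is Lipschitz, exponentially many queries are necessary (He and Zhang, 2025).

The recursion suggests an assumption between these two. The log-concavity of its subproblems comes from smoothness at the *checkpoints* $0,S,2S,\dots$ alone, and it is guaranteed as long as
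$$S\le S_*:=\tfrac12\log(1+1/L).$$
Beyond $S_*$, the left checkpoint no longer controls the whole segment. The right checkpoint is also smooth, however, and that argument makes no use of it. This leads to our question:

> *If the score is Lipschitz at both ends of a segment, how long can the segment be before the scores inside it become hard to compute?*

We parametrize the length by the *overshoot* $\delta$:
$$S=\tfrac12\log\Big(1+\frac1{(1-\delta)L}\Big).\tag{1}$$
Huang et al. (2024) take $\delta=-1$, and $\delta=0$ gives $S_*$. Our contributions are as follows.

- For small $\delta>0$, every subproblem has log-Sobolev constant at most $CL^{-1}d^{1/3}\exp(C\delta^3d)$, although it need not be log-concave. Hence the unadjusted Langevin algorithm (ULA) estimates the score with $\mathrm{poly}(d/\epsilon)\exp(O(\delta^3d))$ queries.
- Every algorithm needs $\exp(\Omega(\delta^3d))$ queries, even if the score is $L$-Lipschitz at time $0$ and at all times $t\ge S$.
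- Checkpoint smoothness gives quasi-polynomial sampling for $\delta\le\exp(-C\sqrt{\log d})$. For $L\ge C$ and $S\ge C/L$, sampling needs $e^{\Omega(d)}$ queries.

## 2 Preliminaries

**Notations.** The letters $c,C$ denote positive universal constants that may change between occurrences. We assume $d,L\ge2$ and $f\in C^\infty$. We write $W_2$ for the Wasserstein distance, $I(\cdot\,;\cdot)$ for mutual information, and $\mathrm{FI}(\rho\|\nu)=\mathbb E_\rho|\nabla\log(\rho/\nu)|^2$. A measure $\nu$ satisfies $\mathrm{LS}(T,D)$, the log-Sobolev inequality with *defect* $D$, if
$$\mathrm{KL}(\rho\|\nu)\le T\,\mathrm{FI}(\rho\|\nu)+D$$
whenever the left side is finite. The least $T$ for which $\mathrm{LS}(T,0)$ holds is $C_{\rm LS}(\nu)$.

**The segmented OU process.** Let $p_t$ be the law of $\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$ with $X_0\sim p_*$. Put $a_t=1/(e^{2t}-1)$, so that (1) reads $a_S=(1-\delta)L$. The law of $X_{kS}$ given $X_{kS+t}=x$ is
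$$q_{k,t}(u|x)\propto p_{kS}(u)\exp\big(-\tfrac{a_t}2|u-e^tx|^2\big).$$

**Basic properties.** With $q=q_{k,t}(\cdot|x)$ and $a=a_t$, differentiation under the integral and integration by parts give Tweedie's formulas:
$$\nabla\log p_{kS+t}(x)=\sqrt{a(1+a)}\,\mathbb E_qu-(1+a)x=e^t\,\mathbb E_q\nabla\log p_{kS}(u),\tag{2}$$
$$\nabla^2\log p_{kS+t}(x)=(1+a)\big(a\,\mathrm{Cov}(q)-I\big).\tag{3}$$

**Assumptions.** We replace smoothness at all times by the following condition.

**[C]** For $k=0,1,\dots,K$, the score $\nabla\log p_{kS}$ is $L$-Lipschitz.

## 3 Proposed Methods

### 3.1 Difficulties beyond the critical length

Rescale space by $\sqrt L$. The left checkpoint then says that the potential of each subproblem has Hessian at least $-\delta$. At the natural distance $\sqrt d$, this permits barriers of height about $\delta d$. By (3), the right checkpoint says that all *linear* tilts of $q_{k,S}$ have bounded covariance. The subproblems inside the segment are *quadratic* tilts of $q_{k,S}$. In high dimension they can live on sets that are exponentially rare under every linear tilt.

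### 3.2 Intuition of the cubic law

Increasing the precision of a Gaussian by $\delta$ shrinks its radius by about $\delta\sqrt d$. Every linear tilt of the original Gaussian gives the smaller ball probability $e^{-\Omega(\delta^2d)}$. Inside that ball, the potential can therefore change by $c\delta^2d$ without the right checkpoint noticing. This is enough to flatten the subproblem over a distance $R\asymp\delta\sqrt d$. The remaining concavity $\delta$ then digs a well of depth $\delta R^2\asymp\delta^3d$. Our upper bound shows that no target does substantially worse.

### 3.3 Score estimation and sampling

**Algorithm 1 (score estimation).** Given $(k,t,x)$, run independent copies of ULA on $q_{k,t}(\cdot|x)$, started from $\mathcal N(e^tx,I/a_t)$. Return the average of $e^t\nabla\log p_{kS}$ over their outputs.

**Algorithm 2 (sampling).** Draw $x\sim\mathcal N(0,I)$. Run ULA on $q_{0,KS}(\cdot|x)$, started from $\mathcal N(0,I/L)$, and return its output.

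Algorithm 1 is essentially one level of the recursion of Huang et al. (2024). Algorithm 2 uses the late initialization of He, Lei, Shao and Zhang (2025). Our contribution is their analysis under [C]. The parameters are set in Appendix A.

## 4 Analysis

### 4.1 Theoretical Results

**Theorem 4.1 (Cubic law for score estimation).** There is a universal $\delta_0\in(0,1/4]$ such that the following holds for $0\le\delta\le\delta_0$ and $S$ as in (1).

**(a)** Under [C], for all $0\le k<K$, $0<t\le S$ and $x\in\mathbb R^d$,
$$C_{\rm LS}\big(q_{k,t}(\cdot|x)\big)\le CL^{-1}d^{1/3}\exp(C\delta^3d).$$
For $\epsilon\in(0,1]$, Algorithm 1 estimates $\nabla\log p_{kS+t}(x)$ to error $\epsilon\sqrt L$ with probability at least $2/3$. Its number of queries to $\nabla\log p_{kS}$ is at most
$$(d/\epsilon)^C\exp(C\delta^3d)\,\log\big(2+|\nabla\log p_{kS}(e^tx)|^2/L\big).$$

**(b)** Suppose $\delta^3d\ge C$, and define $t_*<S$ by $a_{t_*}=(1-\delta/2)L$. Consider the targets with second moment at most $3d/L$ whose scores are $L$-Lipschitz at $t=0$ and at all $t\ge S$. Any randomized algorithm that estimates $\nabla\log p_{t_*}(0)$ to error $\sqrt L$ with probability at least $2/3$ on all these targets needs $\exp(c\delta^3d)$ queries to $(f,\nabla f)$. Moreover, one of these targets has $\|\nabla^2\log p_{t_*}(0)\|\ge cL\delta^2d$.

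Part (b) concerns accuracy at a prescribed point, which is the guarantee that recursive score estimation provides. The hard point is atypical under $p_{t_*}$, and a sampler can do much better.

**Theorem 4.2 (Sampling from smooth checkpoints).**

**(a)** Let $0\le\delta\le\exp(-C\sqrt{\log d})$, $\epsilon\in(0,1)$ and $\mathbb E_{p_*}|u|^2\le M$. Assume [C] with $S$ as in (1) and $K=\lceil S^{-1}\log((Ld+M)/\epsilon)\rceil$. Then Algorithm 2 has total variation error at most $\epsilon$ and gradient complexity
$$\exp\Big[O\Big(L\sqrt{\log d}\,\log\frac{Ld+M}\epsilon\Big)\Big].$$

**(b)** Let $L\ge C$. Consider the targets with second moment at most $Cd$ whose scores are $L$-Lipschitz at $t=0$ and at all $t\ge C/L$. Sampling them to total variation error $1/2$ needs at least $0.4\,e^{d/32}-1$ queries to $(f,\nabla f)$.

**Comparison with diffusion-based samplers.** Huang et al. (2024) and Wainwright (2026) choose the segments so that all subproblems are strongly log-concave. The bound of He, Lei, Shao and Zhang (2025) quoted above is exponential in the largest Lipschitz constant along the path. At the top of the range of Theorem 4.2(a), that constant can be $Ld^{1-o(1)}$ by Theorem 4.1(b). Our lower bounds hide mass in a rare region, as do those of He and Zhang (2025). The additional task is to hide it from the Hessian of every later marginal, at every point.

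**Comparison with log-concave results.** For log-concave measures whose linear tilts have bounded covariance, Bizeul (2023) bounds the covariance of quadratic tilts in terms of the concentration of the norm. Together with the dimension-free log-Sobolev inequality for subgaussian log-concave measures (OpenAI, 2026), this gives the case $\delta=0$ of Theorem 4.1(a). We borrow his recentering of the quadratic tilt.

The mechanism by which a small change of radius releases another coordinate appears in an example of Bizeul, suggested by Klartag. See also Kook and Vempala (2025) and Gao, Ji and Liu (2026). Li and Zadik (2026) derive log-Sobolev bounds for subgaussian log-concave laws from Bayesian estimation. These results concern log-concave measures, so they do not address $\delta>0$.

### 4.2 Proof Sketch

Call a probability measure $\nu\propto e^{-V}$ **$(\delta,\kappa)$-regular**, for $\delta\in[0,1]$ and $\kappa\ge0$, if $V$ is smooth and
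$$-\delta I\preceq\nabla^2V\preceq3I,\qquad\log\mathbb E_\nu e^{\langle\theta,y\rangle}\le6|\theta|^2+\kappa\quad\text{for all }\theta.$$
After scaling and centering, $q_{k,S}$ is $(\delta,0)$-regular.

**Bounding the defect.** Let $v$ be the optimal displacement from $\nu$ to another measure. If $v$ is large, subgaussianity forces a noisy observation of $v$ to carry much information. If Langevin dynamics also contracts $v$ slowly, this information survives the dynamics, which a log-Sobolev inequality with small defect forbids. The argument improves $\mathrm{LS}(T,D)$ to $\mathrm{LS}(CT,(D+\kappa)/T)$ as long as $\delta T$ is small. Iterating gives defect $Cde^{-c\log^2T}+C\kappa/T$.

**Bounding the effect of the quadratic tilt.** A chaining argument over the noise level shows that a quadratic tilt of size $O(\delta)$ changes the second moment by only $O(\delta d)$. The tilted measure is therefore $(\delta,C\delta^2d)$-regular.

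**Removing the defect.** At $T=c/\delta$ the defect is $C\delta^3d$. Removing it costs a factor $\exp(C\delta^3d)$.

## 5 Conclusion

Smoothness at both ends of a segment controls the scores inside it slightly beyond the log-concave range, and the cost of going further is $\exp(\Theta(\delta^3d))$. Sampling remains tractable for larger overshoots. For large $L$, Theorem 4.2 locates the admissible checkpoint spacing for sampling at $\Theta(1/L)$. We do not determine the constant.

## A Proofs of the Upper Bounds

We use the lemmas of Appendix C and the standard facts (D1)–(D7) of Appendix D.

### A.1 Proof of Theorem 4.1(a)

**The endpoint.** Use the variable $y=\sqrt L\,u$. As $x$ varies, $q_{k,S}(\cdot|x)$ runs over all linear tilts $\nu^\theta\propto e^{\langle\theta,y\rangle}\nu^0$ of one measure. By [C] at $kS$, their potentials have Hessian between $-\delta I$ and $2I$. By (3) and [C] at $(k+1)S$,
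$$\mathrm{Cov}(\nu^\theta)\preceq\frac L{a_S}\Big(1+\frac L{1+a_S}\Big)I\preceq6I.$$
This covariance is the Hessian of $\mathcal L(\theta)=\log\mathbb E_{\nu^0}e^{\langle\theta,y\rangle}$. Hence, with $m_\theta=\nabla\mathcal L(\theta)$,
$$\log\mathbb E_{\nu^\theta}e^{\langle\zeta,y-m_\theta\rangle}\le3|\zeta|^2\quad\text{for all }\zeta.\tag{4}$$

**The interior.** The measure $q_{k,t}(\cdot|x)$ is proportional to $e^{-\lambda|y|^2/2+\langle h,y\rangle}\nu^0$ for some $h$, where $\lambda=(a_t-a_S)/L\ge0$. Let $\theta$ minimize the strongly convex function $|\theta|^2/2+\lambda\mathcal L(\theta)-\langle h,\theta\rangle$. Then $\theta+\lambda m_\theta=h$. After translation by $-m_\theta$, the subproblem becomes
$$\nu_\lambda\propto e^{-\lambda|y|^2/2}\nu,$$
where $\nu$ is the centered version of $\nu^\theta$.

Put $\bar\delta=\max\{\delta,\delta_0d^{-1/3}\}$, so that $\nu$ is $(\bar\delta,0)$-regular. If $\lambda\ge2\bar\delta$, then $C_{\rm LS}(\nu_\lambda)\le1/(2\bar\delta)$ by (D7).

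Suppose $\lambda\le2\bar\delta$. The function $m(s)=\mathbb E_{\nu_s}|y|^2$ is nonincreasing, and $\frac{\mathrm d}{\mathrm ds}\log\mathbb E_\nu e^{-s|y|^2/2}=-m(s)/2$. By Lemma C.4,
$$\log\mathbb E_\nu\Big(\frac{\mathrm d\nu_\lambda}{\mathrm d\nu}\Big)^2=\frac12\int_0^\lambda\big(m(s)-m(s+\lambda)\big)\,\mathrm ds\le C\bar\delta^2d.$$
Cauchy–Schwarz and (4) now show that $\nu_\lambda$ is $(\bar\delta,C\bar\delta^2d)$-regular. Apply Lemma C.3 with $T=c/\bar\delta$. Since $e^{-c\log^2T}\le CT^{-3}$, we obtain
$$C_{\rm LS}(\nu_\lambda)\le C\bar\delta^{-1}\exp(C\bar\delta^3d)\le Cd^{1/3}\exp(C\delta^3d).$$
Returning to the variable $u$ divides the constant by $L$.

**The estimator.** In the variable $\sqrt{a_t}(u-e^tx)$, the potential is $3$-smooth. Its log-Sobolev constant is at most $\Lambda=Cd^{1/3}\exp(C\delta^3d)$: use the bound above if $a_t\le2L$, and strong convexity otherwise. The initial law is $\mathcal N(0,I)$, whose relative Fisher information is at most $C(d+|\nabla\log p_{kS}(e^tx)|^2/L)$. The initial KL divergence is at most $\Lambda$ times this.

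By (D7), ULA reaches KL error $c\epsilon^2/\Lambda$, and hence $W_2$ error $2\sqrt c\,\epsilon$. The number of steps is $\mathrm{poly}(\Lambda,d,1/\epsilon)$ times the logarithmic factor in the theorem. In this variable, $e^t\nabla\log p_{kS}$ is $C\sqrt L$-Lipschitz. By (2), for small $c$ one run has bias at most $\epsilon\sqrt L/2$. Its total variance is at most $CL\Lambda d$. Averaging $C\Lambda d/\epsilon^2$ runs and applying Chebyshev's inequality completes the proof. ∎

### A.2 Proof of Theorem 4.2(a)

Apply Lemma C.3 to the centered measures $\nu^\theta$, with $T=\exp(C'\sqrt{\log d})$ and $C'$ large enough that $T\ge T_0$ and $de^{-c\log^2T}\le1$. The hypothesis on $\delta$ ensures $T\le c/\delta$. Thus
$$C_{\rm LS}(q_{k,S}(\cdot|x))\le\Lambda/L\quad\text{for all }k<K\text{ and }x,\qquad\Lambda=\exp(C\sqrt{\log d}).$$

We compose the segments by an entropy decomposition, in the manner of Chen and Eldan (2022). Condition on $X_{KS}=x$. Then $X_{KS},\dots,X_S,X_0$ is a Markov chain with kernels $q_{k,S}$. Let $F_0$ be smooth, Lipschitz, and bounded between positive constants. Define
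$$F_{k+1}(z)=\mathbb E_{q_{k,S}(\cdot|z)}F_k,\qquad\mathcal E_k=\mathbb E\,\mathrm{Ent}_{q_{k,S}(\cdot|X_{(k+1)S})}F_k,\qquad\mathcal I_k=\mathbb E\frac{|\nabla F_k|^2}{F_k}(X_{kS}).$$
The entropy of $F_0$ under $q_{0,KS}(\cdot|x)$ equals $\sum_{k<K}\mathcal E_k$, and $\mathcal E_k\le\Lambda\mathcal I_k/L$.

For $q=q_{k,S}(\cdot|z)$ we have $\nabla F_{k+1}(z)=\sqrt{a_S(1+a_S)}\,\mathrm{Cov}_q(F_k,u)$. By (4) and the variational formula for entropy,
$$|\mathrm{Cov}_q(F_k,u)|^2\le(12/L)\,\mathbb E_qF_k\cdot\mathrm{Ent}_qF_k.$$
Therefore $\mathcal I_{k+1}\le18L\,\mathcal E_k\le18\Lambda\,\mathcal I_k$. Summing gives $C_{\rm LS}(q_{0,KS}(\cdot|x))\le(18\Lambda)^K/L$.

Integration by parts gives $\mathbb E_{p_*}|\nabla f|^2\le Ld$ and $\mathbb E_{p_*}\nabla f=0$. The first bound and the Gaussian log-Sobolev inequality imply
$$\mathrm{KL}(p_{KS}\|\mathcal N(0,I))\le e^{-2KS}(Ld+M)\le\epsilon^2/4.$$
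So drawing $x$ from the Gaussian costs at most $\epsilon/2$ in total variation. The second identity gives $|\nabla f(0)|\le L\sqrt M$. Hence the initial KL divergence of ULA, averaged over $x$, is at most $(18\Lambda)^K\mathrm{poly}(L,d,M)$.

The potential of $q_{0,KS}$ is $2L$-smooth. By (D7), $(18\Lambda)^{CK}((Ld+M)/\epsilon)^C$ steps reduce the averaged KL divergence to $\epsilon^2/2$, which costs at most another $\epsilon/2$. Finally, $K\le CL\log((Ld+M)/\epsilon)$. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 4.1(b)

**Construction.** Fix a small universal $\eta>0$, and then take $\delta^3d$ sufficiently large. The constants in the following estimates do not depend on $\eta$. Set
$$R^2=\eta\delta^2d,\qquad\ell=\lfloor\eta^2\delta^3d\rfloor,\qquad n=d-\ell,\qquad\beta=(3-\delta)/2.$$
Write $z=\sqrt L\,u=(y,w)\in\mathbb R^\ell\times\mathbb R^n$.

The radii $r_-=\sqrt{n/\beta}$ and $r_+=\sqrt{n/(3/2-\delta)}$ differ by $\Theta(\delta\sqrt d)$. Let $\chi(w)$ be a smooth radial cutoff that falls from $1$ to $0$ as $|w|$ crosses the middle third of $[r_-,r_+]$. We can arrange
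$$\|\nabla^2\chi\|\le\frac C{\delta^2d},\qquad|\nabla\chi|^2\le\frac{C(1-\chi)}{\delta^2d}.\tag{5}$$
The second bound follows from the first because $1-\chi\ge0$.

Fix a smooth $g:[0,\infty)\to\mathbb R$ with $g(r)=r^2/2$ on $[0,1]$, with $-1/8\le g''\le1$, and with $g=0$ beyond some constant $r_0$. To build it, let $g''$ be negative and then positive on long enough intervals that $g$ and $g'$ return to zero together. Then $g(r)\le r^2/2$, and the Hessian of $g(|y|)$ lies between $-I/8$ and $I$.

Fix also a smooth radial bump $h\ge0$ supported in $B(0,1/16)$, with $\|\nabla^2h\|\le1/4$ and $h\ge c_0>0$ on $B(0,1/32)$. By volume comparison, $B(0,R/2)\subset\mathbb R^\ell$ contains $2^\ell$ points $y_j$ at mutual distances at least $R/4$. Define
$$\Phi_j(y)=\beta R^2g(|y|/R)+\delta R^2h\big((y-y_j)/R\big),\qquad F_j(z)=\tfrac14|z|^2-\chi(w)\Phi_j(y),$$
and $f_j(u)=F_j(\sqrt L\,u)$. Then $|\Phi_j|\le CR^2$, $|\nabla\Phi_j|\le CR$, and $-\frac14I\preceq\nabla^2\Phi_j\preceq\frac32I$.

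**Smoothness at time zero.** In a unit direction $(\xi,\omega)$, the second derivative of $F_j$ is
$$\tfrac12-\chi\,\xi^\top\nabla^2\Phi_j\,\xi-2\langle\nabla\chi,\omega\rangle\langle\nabla\Phi_j,\xi\rangle-\Phi_j\,\omega^\top\nabla^2\chi\,\omega.$$
By (5), the last two terms have total absolute value at most
$$C\sqrt{\eta(1-\chi)}\,|\xi||\omega|+C\eta|\omega|^2\le\tfrac14\big((1-\chi)|\xi|^2+|\omega|^2\big).$$
The second derivative therefore lies in $[-1,3/4]$, so $f_j$ is $L$-smooth.

**Smoothness for $t\ge S$.** Let $b=a_t/L\le1-\delta$. In the variable $z$, each posterior $q_{0,t}(\cdot|x)$ is proportional to $e^{\chi\Phi_j}\gamma$, where $\gamma$ is a Gaussian with covariance $I/(1/2+b)$. Whatever its mean, Anderson's inequality and the $\chi^2$ lower tail bound give $\gamma(\chi\ne0)\le e^{-c\delta^2d}$. For small $\eta$,
$$\|e^{\chi\Phi_j}-1\|_{L^2(\gamma)}\le e^{CR^2-c\delta^2d/2}\le e^{-c\delta^2d/4}.$$
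Apply Cauchy–Schwarz to the moments of order $0$, $1$ and $2$ of each unit linear form centered under $\gamma$. It follows that the posterior covariance is within $1/4$ of $I/(1/2+b)$ in operator norm. By (3),
$$\|\nabla^2\log p_t(x)\|\le\frac{1+bL}{1+2b}+\frac{b(1+bL)}4\le L.$$
The same comparison with $b=0$ and centered $\gamma$ gives $\mathbb E_{p_*}|z|^2\le3d$.

**The score at $(t_*,0)$.** Now $\gamma=\mathcal N(0,I/\beta)$, and the $\chi^2$ upper tail bound gives $\gamma(\chi\ne1)\le e^{-c\delta^2d}$. Hence $\mathbb E_we^{-(1-\chi)\Phi_j(y)}\in[1/2,2]$ for all $y$. Up to this factor, the $y$-marginal of the posterior is proportional to $e^{\Psi_j}$, where $\Psi_j=\Phi_j-\beta|y|^2/2$.

We have $\Psi_j\ge c_0\delta R^2\ge c_0\ell/\eta$ on $B(y_j,R/32)$. We have $\Psi_j\le0$ outside $B(y_j,R/16)$, and $\Psi_j=-\beta|y|^2/2$ outside $B(0,r_0R)$. Since $R^2\ge\ell$,
$$\int_{|y-y_j|>R/16}(1+|y|/R)\,e^{\Psi_j}\le C^\ell\,\mathrm{vol}\,B(0,R/32)\le(Ce^{-c_0/\eta})^\ell\int e^{\Psi_j}.\tag{6}$$
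For small $\eta$, the posterior mean of $y$ is therefore within $R/12$ of $y_j$. By (2), the scores at $(t_*,0)$ of different instances are at distance at least $R\sqrt L/24>2\sqrt L$. An accurate estimate thus identifies $j$.

**Counting queries.** Fix the random seed and run an $N$-query algorithm on the function with no bump. The cylinders $B(y_j,R/16)\times\mathbb R^n$ are disjoint, so the queries meet at most $N$ of them. For every other $j$, the run on $f_j$ is identical, and its output is correct for at most one such $j$. For uniform $j$, the success probability is at most $(N+1)2^{-\ell}$. Hence $N\ge\frac23\,2^\ell-1$.

For the last claim, use two bumps at antipodal points of norm $R/2$. The smoothness and moment estimates are unchanged. By symmetry and the argument for (6), each bump carries nearly half of the posterior at $(t_*,0)$. The posterior variance along their axis is at least $cR^2$, and (3) gives the claim. ∎

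### B.2 Proof of Theorem 4.2(b)

Fix a large constant $A$. Let $\sigma$ be smooth and convex, with $\sigma(s)=0$ for $s\le1/4$ and $\sigma(s)=A(s-3/8)$ for $s\ge1/2$. For $\phi\in[0,2\pi]^d$, put
$$Q_\phi(u)=\frac1d\sum_i\cos(\omega u_i-\phi_i),\qquad f_\phi(u)=\tfrac12|u|^2-d\,\sigma(Q_\phi(u)).$$
Then $\|\nabla^2f_\phi\|\le1+C\omega^2\le L$ if $\omega^2=cL$ with $c$ small.

Each $q=q_{0,t}(\cdot|x)$ is proportional to $e^{d\sigma(Q_\phi)}\gamma$, where $\gamma$ is a Gaussian with covariance $sI$ and $s=1/(1+a_t)$. The target has the same form with $s=1$. Since $a_t\le1/(2t)$, the hypotheses make $\omega^2s$ larger than any prescribed constant. Under $\gamma$, each phase modulo $2\pi$ then has density at least half the uniform density. So $\mathbb E_\gamma e^{A\cos(\omega u_i-\phi_i)}\ge e^{7A/8}$ for large $A$.

Consequently, the product measure $\Pi\propto e^{dA(Q_\phi-3/8)}\gamma$ has normalizing constant at least $e^{dA/2}$. Also $0\le e^{d\sigma(Q_\phi)}-e^{dA(Q_\phi-3/8)}\le e^{dA/8}$. Hence
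$$q\le\Pi+e^{-3dA/8}\gamma,\qquad q(Q_\phi\le1/2)\le e^{-3dA/8}\le1/10.$$
Each factor of $\Pi$ has density at most $e^{2A}$ relative to the corresponding factor of $\gamma$. Thus $\mathrm{Cov}(\Pi)\preceq CsI$, and the means of $\Pi$ and $\gamma$ are within $C\sqrt{sd}$. Taking second moments about the mean of $\Pi$ gives $\mathrm{Cov}(q)\preceq CsI$. By (3), $\|\nabla^2\log p_t\|\le C(1+a_t)\le L$. The target likewise has second moment at most $Cd$.

For fixed $u$ and uniform $\phi$, Hoeffding's inequality gives $\mathbb P(Q_\phi(u)\ge1/4)\le e^{-d/32}$. Run an $N$-query sampler on $|u|^2/2$. Except with probability $(N+1)e^{-d/32}$, all its queries and its output satisfy $Q_\phi<1/4$, and then its run on $f_\phi$ is identical. An accurate sampler must output $Q_\phi>1/2$ with probability at least $0.4$. ∎

## C Lemmas for Bounding the Log-Sobolev Constant

Throughout this appendix, $\nu\propto e^{-V}$ is $(\delta,\kappa)$-regular and $P_t$ is its Langevin semigroup. The variational formula for entropy gives $|\mathbb E_\rho y|^2\le24(\mathrm{KL}(\rho\|\nu)+\kappa)$. Applying this to conditional laws, for $X\sim\rho$ and any observation $U$,
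$$\mathbb E\big|\mathbb E[X|U]\big|^2\le24\big(I(X;U)+\mathrm{KL}(\rho\|\nu)+\kappa\big).\tag{7}$$
For standard Gaussian $Z$, we have $\mathbb E_\nu e^{|y|^2/48}=\mathbb E_Z\mathbb E_\nu e^{\langle Z,y\rangle/\sqrt{24}}\le e^\kappa2^{d/2}$. Hence
$$\mathbb E_\rho|y|^2\le48\big(\mathrm{KL}(\rho\|\nu)+d+\kappa\big).\tag{8}$$

### C.1 Information carried by a displacement

Let $H=\mathrm{KL}(\rho\|\nu)<\infty$, and let $(X_0,X_0')$ be an optimal coupling of $(\nu,\rho)$. Fix $\lambda\ge0$. Evolve $X_t$ by Langevin dynamics for $V$, and $X_t'$ by Langevin dynamics for $V+\lambda|y|^2/2$. Both use the same Brownian motion, independent of $(X_0,X_0')$. Write
$$v_t=X_t'-X_t,\qquad v=v_0,\qquad W=W_2(\nu,\rho),\qquad\widetilde W=W_2(\nu,\mathrm{Law}\,X_1').$$
For an independent standard Gaussian $Z$, define $J(b)=I(v;\sqrt b\,v+Z)$. This is at most $bW^2/2<\infty$. Finally, set
$$\Delta=W^2-\widetilde W^2+\int_0^1\mathbb E\big[3\delta|v_t|^2-2\lambda\langle X_t',v_t\rangle+\lambda^2|X_t'|^2\big]\mathrm dt.$$

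**Lemma C.1.** We have $\Delta\ge0$ and
$$W^2\le C(J(1)+H+\kappa).\tag{9}$$
If $\nu$ satisfies $\mathrm{LS}(T,D)$ with $T\ge1$, then for every $b>0$,
$$J(b)\le D+CT(b\Delta+H+\delta W^2).\tag{10}$$

*Proof.* For $U=v+Z$, (D6) gives $\mathbb E|v-\mathbb E[v|U]|^2\le2J(1)$. Also $\mathbb E[v|U]=\mathbb E[X_0'|U]-\mathbb E[X_0|U]$. By data processing, each endpoint has mutual information at most $J(1)$ with $U$. So (7) proves (9).

**The displacement is nearly conserved.** The map $G(y)=\nabla V(y)+\delta y$ is the gradient of a convex $4$-smooth function. Therefore
$$|G(y)-G(y')|^2\le4\langle G(y)-G(y'),y-y'\rangle.\tag{11}$$
Let $e_t=\langle G(X_t')-G(X_t),v_t\rangle\ge0$ and $\mathsf{gap}=\mathbb E|v_1|^2-\widetilde W^2\ge0$. We have
$$\dot v_t=-(G(X_t')-G(X_t))+\delta v_t-\lambda X_t'.$$
Integrating the derivative of $|v_t|^2$ gives
$$\Delta=\mathsf{gap}+\int_0^1\mathbb E\big[2e_t+\delta|v_t|^2+\lambda^2|X_t'|^2\big]\mathrm dt.$$
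All terms are nonnegative. By (11), $\mathbb E|v_1-v|^2\le C\Delta$.

**The midpoint nearly follows Langevin dynamics.** The process $Y_t=(X_t+X_t')/2$ has drift $-\nabla V(Y_t)+r_t$, where
$$r_t=G(Y_t)-\tfrac12\big(G(X_t)+G(X_t')\big)-\tfrac\lambda2X_t'.$$
Applying (11) on each half of the segment gives
$$|G(X_t')-G(Y_t)|^2+|G(Y_t)-G(X_t)|^2\le2e_t.$$
So $\int_0^1\mathbb E|r_t|^2\,\mathrm dt\le C\Delta$. Let $\widetilde Y_t$ be the Langevin process for $V$ started at $Y_0$, with the same Brownian motion. Grönwall's inequality gives $\mathbb E|\widetilde Y_1-Y_1|^2\le C\Delta$.

**The midpoint nearly determines the displacement.** Let $\varphi$ be a convex Brenier potential from $\nu$ to $\mathrm{Law}\,X_1'$. By Kantorovich duality,
$$\mathbb E\big[\varphi(X_1)+\varphi^*(X_1')-\langle X_1,X_1'\rangle\big]=\mathsf{gap}/2.$$
We use an inequality of Carlier (2023). For $p=\mathrm{prox}_\varphi(y+y')$, we have $y+y'-p\in\partial\varphi(p)$. Adding the bounds $\varphi(y)\ge\varphi(p)+\langle y+y'-p,y-p\rangle$ and $\varphi^*(y')\ge\langle y',p\rangle-\varphi(p)$ gives
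$$\varphi(y)+\varphi^*(y')-\langle y,y'\rangle\ge|y-p|^2.$$
Thus the $2$-Lipschitz map $\psi(y)=2y-2\,\mathrm{prox}_\varphi(2y)$ satisfies $\mathbb E|v_1-\psi(Y_1)|^2\le2\,\mathsf{gap}$. Combining the three steps,
$$\mathbb E|v-\psi(\widetilde Y_1)|^2\le C\Delta.$$

**Information decay.** Let $U=\sqrt b\,v+Z$, and write $\mathsf h$ for differential entropy. The vector $U-\sqrt b\,\psi(\widetilde Y_1)$ has second moment at most $d+Cb\Delta$. The Gaussian maximum entropy bound gives $\mathsf h(U|\widetilde Y_1)\le\mathsf h(Z)+Cb\Delta$. Hence $I(U;\widetilde Y_1)\ge J(b)-Cb\Delta$.

Conditionally on $U$, the process $\widetilde Y$ is still a Langevin process. Apply (D3) to $\mathrm{Law}(Y_0|U)$ and average over $U$. Since $I(U;Y_0)\le J(b)$,
$$I(U;\widetilde Y_1)\le e^{-1/T}\big(J(b)+\mathrm{KL}(\mathrm{Law}\,Y_0\|\nu)\big)+(1-e^{-1/T})D.$$
Now (10) follows from (D1) and $1-e^{-1/T}\ge1/(2T)$. ∎

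### C.2 Decay and removal of the defect

**Lemma C.2.** There is a universal $T_0\ge1$ such that, for $T_0\le T\le c/\delta$, the measure $\nu$ satisfies $\mathrm{LS}(T,D(T))$ with
$$D(T)=Cde^{-c\log^2T}+C\kappa/T.$$
Moreover, $W_2^2(\rho,\nu)\le CT(\mathrm{KL}(\rho\|\nu)+D(T))$ for all $\rho$.

*Proof.* Suppose $\mathrm{LS}(T,D)$ holds with $1\le T\le c/\delta$. Take $\lambda=0$ and $b=1$ in Lemma C.1. Then $|v_t|\le e^{\delta t}|v|$, so $\Delta\le W^2-\widetilde W^2+C\delta W^2$. By (9) and (10), for a universal $C_1\ge1$,
$$W^2\le C_1T(W^2-\widetilde W^2)+C(T\delta W^2+TH+D+\kappa).$$
For small $c$, the term $CT\delta W^2$ is at most $W^2/2$. Therefore
$$W_2^2(\rho P_1,\nu)\le\Big(1-\frac1{2C_1T}\Big)W^2+C\Big(H+\frac{D+\kappa}T\Big).$$
Iterate this $n=\lceil2C_1T\log4\rceil$ times, using that KL decreases along the semigroup. We get
$$W_2^2(\rho P_n,\nu)\le W^2/4+C(TH+D+\kappa).$$
By (D3), $W_2^2(\rho,\rho P_n)\le nH$. The triangle inequality gives
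$$W^2\le C_2(TH+D+\kappa),\tag{12}$$
where we may take $C_2\ge192$. Decrease $c$ so that $\delta T\le1/(4C_2)$. By (D2) and (12),
$$H\le2C_2T\,\mathrm{FI}(\rho\|\nu)+\frac{W^2}{4C_2T}\le2C_2T\,\mathrm{FI}(\rho\|\nu)+\frac H4+\frac{D+\kappa}{4T}.$$
Thus (12) implies $\mathrm{LS}(T_0T,(D+\kappa)/T)$ with $T_0=3C_2$.

To start the iteration, note that (8) gives (12) directly with $T=1$ and $D=d$. Hence $\mathrm{LS}(T_0^j,D_j)$ holds whenever $T_0^j\le c/\delta$, where $D_1=d+\kappa$ and $D_{j+1}=(D_j+\kappa)/T_0^j$. By induction,
$$D_j\le d\,T_0^{-j(j-1)/2}+3\kappa\,T_0^{1-j}.$$
Choosing $j$ with $T_0^j\le T<T_0^{j+1}$ proves the first claim. The second follows from (12). ∎

Concentration implies a log-Sobolev inequality when the curvature is not too negative (Milman, 2010). We need explicit dependence on the defect, so we give a direct argument.

**Lemma C.3.** For $T_0\le T\le c/\delta$, we have $C_{\rm LS}(\nu)\le CT\exp(CD(T))$.

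*Proof.* Write $D=D(T)$ and $P=P_{2T}$. Let $E$ have measure $s\in(0,1/2]$, let $\nu_E$ be $\nu$ conditioned on $E$, and put $\alpha=(\nu_EP)(E^c)$. We use the elementary bound
$$\mathrm{KL}(\mu\|\mu')\ge\mu(E)\log\frac1{\mu'(E)}-\log2.$$
Together with (D3), it gives
$$(1-\alpha)\log(1/s)-\log2\le\tfrac14\log(1/s)+D.$$
So $\alpha\ge1/2$ whenever $\log(1/s)\ge4(D+1)$.

Otherwise, Lemma C.2 gives $W_2^2(\nu_E,\nu_{E^c})\le CT(D+1)$. By (D4), $\mathrm{KL}(\nu_EP\|\nu_{E^c}P)\le C(D+1)$. Reversibility gives $(\nu_{E^c}P)(E)=s\alpha/(1-s)\le\alpha$. Hence $(1-\alpha)\log(1/\alpha)\le C(D+1)$.

In both cases $\alpha\ge e^{-C(D+1)}$, and (D5) completes the proof. ∎

### C.3 Stability of the second moment

**Lemma C.4.** Let $\kappa=0$ and $0<\delta\le\delta_0$. Put $\nu_\lambda\propto e^{-\lambda|y|^2/2}\nu$ and $m(\lambda)=\mathbb E_{\nu_\lambda}|y|^2$. Then $m(0)-m(4\delta)\le C\delta d$.

*Proof.* Use Lemma C.1 with $\lambda=4\delta$ and $\rho=\nu_\lambda$. Let $\Gamma=m(0)-m(\lambda)\ge0$. Then
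$$H\le\mathrm{KL}(\rho\|\nu)+\mathrm{KL}(\nu\|\rho)=\lambda\Gamma/2.$$
Both processes are stationary, so $\widetilde W=W$. The identity $-2\langle X_t',v_t\rangle=|X_t|^2-|X_t'|^2-|v_t|^2$ and (8) give $\Delta\le\lambda\Gamma+48\lambda^2d$. Define
$$\xi=\delta(\Gamma+W^2)+\delta^2d.$$
Then $\Delta+H+\delta W^2\le C\xi$. Since $\Gamma+W^2\le5m(0)\le Cd$, we have $\delta^2d\le\xi\le d$ for small $\delta_0$.

For $1\le b\le d/\xi$, choose $T=T_0(d/(b\xi))^{1/4}$. It satisfies $T\le T_0\delta^{-1/2}\le c/\delta$. Lemma C.2 gives defect at most $Cd/T^3$, so (10) yields
$$J(b)\le Cd^{1/4}(b\xi)^{3/4}.\tag{13}$$
In particular, $J(1)+W^2\le C\sqrt{d\xi}$ by (9).

We bound $\Gamma=-2\mathbb E\langle X_0,v\rangle-W^2$ by chaining mutual information, as in Asadi, Abbe and Verdú (2018). Choose $N$ with $2^N\le d/\xi<2^{N+1}$. For an independent Brownian motion $Z_b$, let
$$\mathcal F_j=\sigma(bv+Z_b:b\le2^j),\qquad\hat v_j=\mathbb E[v|\mathcal F_j].$$
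The observation at $b=2^j$ is sufficient for $v$. So (7) and (D6) give
$$\mathbb E\big|\mathbb E[X_0|\mathcal F_j]\big|^2\le24J(2^j),\qquad\mathbb E|v-\hat v_j|^2\le2^{1-j}J(2^j).$$
Decompose
$$v=\hat v_0+\sum_{j=1}^N(\hat v_j-\hat v_{j-1})+(v-\hat v_N).$$
Against an $\mathcal F_j$-measurable term, $X_0$ may be replaced by $\mathbb E[X_0|\mathcal F_j]$. Also $\mathbb E|\hat v_j-\hat v_{j-1}|^2\le\mathbb E|v-\hat v_{j-1}|^2$. By Cauchy–Schwarz and (13),
$$|\mathbb E\langle X_0,v\rangle|\le CW\sqrt{J(1)}+C\sum_{j=1}^N2^{-j/2}J(2^j)+C\sqrt{d\,2^{-N}J(2^N)}\le C\sqrt{d\xi}.$$
The sum is geometric: its terms are at most $Cd^{1/4}\xi^{3/4}2^{j/4}$.

Thus $\Gamma+W^2\le C\sqrt{d\xi}$, and so $\xi\le C\delta\sqrt{d\xi}+\delta^2d$. It follows that $\xi\le C\delta^2d$ and $\Gamma\le C\delta d$. ∎

## D Auxiliary Lemmas

Let $\nu\propto e^{-V}$, where $V$ is smooth with bounded Hessian and $\nabla^2V\succeq-\delta I$ for some $\delta\ge0$. Let $P_t$ be the semigroup of $\mathrm dX=-\nabla V(X)\,\mathrm dt+\sqrt2\,\mathrm dB$. All measures below have finite second moments. Write $H=\mathrm{KL}(\rho\|\nu)$ and $W=W_2(\rho,\nu)$. For facts without another citation, see Villani (2009) and Bakry, Gentil and Ledoux (2014).

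**(D1) Displacement semiconvexity.** The midpoint $\mu$ of the Wasserstein geodesic from $\nu$ to $\rho$ satisfies $\mathrm{KL}(\mu\|\nu)\le H/2+\delta W^2/8$.

**(D2) HWI inequality.** $H\le W\sqrt{\mathrm{FI}(\rho\|\nu)}+\delta W^2/2$.

**(D3) Entropy dissipation.** We have $\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\rho P_t\|\nu)=-\mathrm{FI}(\rho P_t\|\nu)$ and $W_2^2(\rho,\rho P_t)\le tH$. In particular, $\mathrm{LS}(T,D)$ implies
$$\mathrm{KL}(\rho P_t\|\nu)\le e^{-t/T}H+(1-e^{-t/T})D.$$

**(D4) Wang's log-Harnack inequality.** If $\delta t\le1$, then $\mathrm{KL}(\rho P_t\|\rho'P_t)\le W_2^2(\rho,\rho')/t$.

**(D5) Cheeger's and Rothaus's inequalities.** Suppose $(\nu_EP_t)(E^c)\ge\alpha$ whenever $0<\nu(E)\le1/2$. Then the Poincaré constant of $\nu$ satisfies $C_{\rm P}\le Ct/\alpha^2$ (Lawler and Sokal, 1988, applied to $P_t$). If $\mathrm{LS}(T,D)$ also holds, then $C_{\rm LS}(\nu)\le T+C(D+1)C_{\rm P}$.

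**(D6) I-MMSE formula** (Guo, Shamai and Verdú, 2005). For square-integrable $v$, the function $\mathrm{mmse}(b)=\mathbb E|v-\mathbb E[v|\sqrt b\,v+Z]|^2$ is nonincreasing, and $J(b)=\frac12\int_0^b\mathrm{mmse}(s)\,\mathrm ds$. Hence $\mathrm{mmse}(b)\le2J(b)/b$.

**(D7) Log-Sobolev inequalities and ULA.** If $\nabla^2V\succeq\alpha I$ with $\alpha>0$, then $C_{\rm LS}(\nu)\le1/(2\alpha)$. If $C_{\rm LS}(\nu)\le\Lambda$, then $W^2\le4\Lambda H$ and $\mathrm{Cov}(\nu)\preceq2\Lambda I$. If in addition $V$ is $\beta$-smooth, then ULA with step size $\tau\le1/(8\Lambda\beta^2)$ satisfies (Vempala and Wibisono, 2019)
$$\mathrm{KL}(\rho_N\|\nu)\le e^{-\tau N/(2\Lambda)}\,\mathrm{KL}(\rho_0\|\nu)+16\,\tau d\beta^2\Lambda.$$
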